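# Signal Shaping for BICM with Imperfect Channel Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the receiver knows the channel, probabilistic shaping adds nothing to geometrical shaping in the first-order behavior of bit-interleaved coded modulation (BICM) at low signal-to-noise ratio (SNR). This paper determines what happens when the knowledge is imperfect. We consider any memoryless fading channel of fixed dimension with finite second moment, Gaussian noise, and arbitrary receiver side information. The generalized mutual information is maximized at each SNR $\rho$ over alphabets of all sizes, all labelings, and independent bits whose probabilities are at least $\rho^\gamma$, and its slope at zero SNR is found exactly. On the noncoherent Rayleigh channel, the slope is $1/\mathrm e$ for equiprobable bits and $(1-1/r)^{r-1}$ for $\gamma=1/r$ with integer $r$. As the SNR vanishes, the best geometrical shaping therefore needs 2.75 dB per bit, whereas probabilistic shaping reaches the Shannon limit −1.59 dB. In general, geometrical shaping alone reaches this limit if and only if, along some strongest input direction, the channel is known or its gain has only one nonzero value.

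## I. Introduction

Bit-interleaved coded modulation (BICM) [1], [2] connects a binary code to an arbitrary signal alphabet and demaps each bit separately. Its rate can be increased by moving the symbols (*geometrical shaping*) or by biasing the bits (*probabilistic shaping*).

The low-SNR behavior of BICM is well understood when the receiver knows the channel. The labeling can keep the system away from the Shannon limit (SL) of −1.59 dB [3]. With equiprobable bits, the constellations that reach the SL are the zero-mean linear projections of a hypercube [4]. Probabilistic shaping was analyzed at low SNR in [5], and Agrell and Alvarado [6] then showed that every probabilistically shaped constellation can be transformed into a uniform one with the same first-order behavior. The two kinds of shaping are thus interchangeable to first order, for a wide class of fading distributions. Numerical comparisons at positive SNR on the Gaussian channel can be found in [7].

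The equivalence in [6] assumes perfect channel knowledge, which is hardest to obtain at low SNR. The SL itself needs no such knowledge, but it must then generally be approached by *flash signaling*, in which rare symbols carry the energy [8]–[10]. Either kind of shaping can produce a flash. It can be triggered by one rare bit, or by one rare pattern of many equiprobable bits. Are the two still interchangeable, and if not, how biased must the bits be?

In this paper, both questions are answered for the generalized mutual information (GMI) of BICM with independent bits, on memoryless fading channels of fixed dimension and finite second moment. The main result (Theorem 5) is the exact optimal slope at zero SNR when the bit probabilities are at least $\rho^\gamma$. For a scalar channel $H$ with $\mathbb E|H|^2=1$ and side information $S$, equiprobable bits give the slope

$$\max\Big\{\mathbb E\big|\mathbb E[H|S]\big|^2,\ \sup_{t>0}\,t\Pr\{|H|^2\ge t\}\Big\},$$

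whereas unrestricted bits give 1. The converse is uniform over all alphabet sizes and labelings, which may change with the SNR. Theorem 7 gives the next term for Rayleigh fading, and Theorem 8 lists the channels on which geometrical shaping suffices.

The closest related results concern hard decisions. Koch and Lapidoth [11] proved that a one-bit output quantizer reduces the capacity per unit energy of the noncoherent Rayleigh channel, and the constant $1/\mathrm e$ arises in their large-input analysis. Duty cycles of order $\rho/\ln(1/\rho)$, which we use for achievability, appear in Gursoy's study of hard-decision detection [12]. In the present paper the output is unquantized, and the loss comes from bit-wise demapping. BICM has also been designed for noncoherent detection with fixed alphabets [13], but we know of no earlier determination of its optimal slope without perfect channel knowledge.

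## II. Preliminaries

### A. Notation

Bold letters denote row vectors, $\boldsymbol u$ is always a unit vector, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $(t)_+=\max\{t,0\}$ and $D(\cdot\|\cdot)$ for relative entropy. Information is measured in nats.

### B. System Model

The channel is memoryless, with output

$$\boldsymbol Y=\boldsymbol X\mathbb H+\boldsymbol Z. \tag{1}$$

Here $\boldsymbol X\in\mathbb R^N$, the fading $\mathbb H$ is a random $N\times n$ matrix, and $\boldsymbol Z$ has the density $w_0(\boldsymbol y)=\pi^{-n/2}\mathrm e^{-\|\boldsymbol y\|^2}$, so that $N_0=1$. The receiver also observes a random variable $S$. The input, the noise, and the pair $(\mathbb H,S)$ are independent. We assume $\mathbb E\|\mathbb H\|^2<\infty$ and normalize

$$\max_{\boldsymbol u}\mathbb E\|\boldsymbol u\mathbb H\|^2=1 .$$

The SNR $\rho$ is the constraint $\mathbb E\|\boldsymbol X\|^2\le\rho$, and throughout the paper

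$$L\triangleq\ln(1/\rho).$$

The transition density is $w(\boldsymbol y|\boldsymbol x,s)=\mathbb E[w_0(\boldsymbol y-\boldsymbol x\mathbb H)|S=s]\le 1$.

The model of [6] has a diagonal $\mathbb H$ and $S=\mathbb H$. Complex, multiantenna, and block-fading channels are included through their real representations.

### C. Probabilistic Shaping in BICM

A *constellation* consists of independent bits $\boldsymbol C=[C_0,\dots,C_{m-1}]$ and a map from $\boldsymbol C$ to $\boldsymbol X$. The map specifies both the alphabet and the labeling. The distribution of $\boldsymbol C$ is $P$, with marginals $P_k$. Symbols may coincide. Since the GMI is continuous in the symbols, forbidding this would not change any supremum below.

**Definition 1 (Shaping exponent).** Let $0\le\gamma\le1$. A constellation is *$\gamma$-admissible* at SNR $\rho$ if $\mathbb E\|\boldsymbol X\|^2\le\rho$ and $P_k(c)\ge\min\{\rho^\gamma,1/2\}$ for all $k$ and $c$.

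The case $\gamma=0$ is purely geometrical shaping. The effect of $\gamma$ will be described by the following function.

**Definition 2.** For $g\ge0$, let $\psi_0(g)\triangleq 1\{g\ge1\}$. For $0<\gamma\le1$ and $r=\lfloor1/\gamma\rfloor$, let

$$\psi_\gamma(g)\triangleq r\big(\min\{g,1\}-1+\gamma\big)_++\big(\min\{g,1\}-r\gamma\big)_+ .$$

The function $\psi_\gamma$ is nondecreasing, vanishes for $g<1-\gamma$, equals 1 for $g\ge1$, and is convex on $[0,1]$. Hence

$$\psi_\gamma(g)\le g,\quad\text{with equality for }\gamma<1\text{ only at }g\in\{0,1\}. \tag{2}$$

For $\gamma>0$, integers $j\ge0$, and $0\le d\le1$, we also have

$$\min\{j\gamma,1\}-jd\le\psi_\gamma(1-d). \tag{3}$$

Indeed, the left-hand side is $j(\gamma-d)$ if $j\le r$, and it is at most $r(\gamma-d)+(1-r\gamma-d)$ if $j>r$.

### D. Bit-Wise Divergences

Let $\varphi(v)\triangleq(1+v)\ln(1+v)-v$ for $v\ge-1$. This convex function satisfies

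$$\varphi(|v|)\le\varphi(v)\le\min\{v^2,\ (v^2+|v|^3)/2\}.$$

For a distribution $Q$ on $\{0,1\}^m$ with marginals $Q_k$, define

$$J(Q)\triangleq\sum_kD(Q_k\|P_k)=\sum_{k,c}P_k(c)\,\varphi\Big(\frac{Q_k(c)}{P_k(c)}-1\Big)\le D(Q\|P). \tag{4}$$

The inequality holds because $P$ is a product distribution. Define $J_\sigma(Q)$ by the same double sum, with $\varphi$ replaced by

$$\varphi_\sigma(v)\triangleq\frac{\varphi(\sigma|v|)}{\sigma}=\int_0^{|v|}\ln(1+\sigma t)\,\mathrm dt .$$

The first lemma separates small perturbations from a posterior distribution.

**Lemma 1.** *For every $\eta>0$ there is a $K\ge1$ with the following property. If $Q,Q',Q^{(1)},Q^{(2)}$ are distributions, $0\le\theta_1,\theta_2\le1/K$, and*

$$Q=(1-\theta_1+\theta_2)Q'+\theta_1Q^{(1)}-\theta_2Q^{(2)},$$

*then, for any $m$ and $P$,*

$$J(Q)\le(1+\eta)J(Q')+\theta_1J_{K\theta_1}(Q^{(1)})+\theta_2J_{K\theta_2}(Q^{(2)}).$$

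*Proof:* See the Appendix. ∎

The second lemma bounds what such a perturbation can reveal about the individual bits. It is the step at which $\psi_\gamma$ appears.

**Lemma 2.** *Let $0<\gamma<1$, $L\ge4$, and $d\ge1/\sqrt L$. Suppose that all $P_k(c)\ge \mathrm e^{-\gamma L}$, that $Q\le \mathrm e^BP$ pointwise, and that $\sigma\le \mathrm e^{-dL-\sqrt L}$. Then*

$$J_\sigma(Q)\le \mathrm e^{-\sqrt L}B+1\{d<\gamma\}\Big[L\psi_\gamma(1-d)+(B-L)_++1+\frac{4B}{\sqrt L}\Big].$$

*Proof:* See the Appendix. ∎

## III. BICM at Low SNR

### A. Mutual Information

The BICM-GMI is an achievable rate of the bit-metric decoder [14]. It is given by

$$I\triangleq\sum_kI(C_k;\boldsymbol Y|S)=\mathbb E_S\int p\,J(Q)\,\mathrm d\boldsymbol y,$$

where $p$ is the output density given $S$, and $Q$ is the posterior of $\boldsymbol C$ given $(\boldsymbol y,S)$. By (4) and the maximum entropy property of the Gaussian distribution,

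$$I\le I(\boldsymbol X;\boldsymbol Y|S)\le\frac n2\ln\Big(1+\frac{2\rho}{n}\Big)\le\rho. \tag{5}$$

Let $I_\gamma(\rho)$ be the supremum of $I$ over all $\gamma$-admissible constellations, with no bound on $m$. We seek

$$\alpha_\gamma\triangleq\lim_{\rho\to0}I_\gamma(\rho)/\rho .$$

The corresponding limit of $E_\mathrm b/N_0$ is $(\ln2)/\alpha_\gamma$, so the SL means $\alpha_\gamma=1$.

**Definition 3 (Coherent and flash slopes).**

$$\kappa\triangleq\max_{\boldsymbol u}\mathbb E\big\|\mathbb E[\boldsymbol u\mathbb H|S]\big\|^2,\qquad \omega_\gamma\triangleq\sup_{\boldsymbol x\ne\boldsymbol 0}\frac{\mathbb E\,\psi_\gamma(\|\boldsymbol x\mathbb H\|^2)}{\|\boldsymbol x\|^2}.$$

Both are at most 1. Monotone convergence as $\boldsymbol x\to\boldsymbol 0$ gives $\omega_1=1$. At the other end,

$$\omega_0=\sup_{\boldsymbol u,\ t>0}t\Pr\{\|\boldsymbol u\mathbb H\|^2\ge t\}.$$

The role of $\kappa$ for weak inputs is known [9], [10]. We need it in the following form, which is uniform in the direction of the input.

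**Lemma 3.** *As $\boldsymbol x\to\boldsymbol 0$, $\ \mathbb E_S\,D\big(w(\cdot|\boldsymbol x,S)\|w_0\big)\le(\kappa+o(1))\|\boldsymbol x\|^2$.*

*Proof:* See the Appendix. ∎

### B. Achievable Slopes

We first record a bound for on–off constellations. Suppose that $\Pr\{\boldsymbol X\neq\boldsymbol 0\}=f$, that $P_k(1)=\delta$, and that $C_k=1$ whenever $\boldsymbol X\ne\boldsymbol 0$. For a function $\vartheta$ with values in $[0,1)$, take the test posterior $q(1|\boldsymbol y)=\delta+(1-\delta)\vartheta(\boldsymbol y)$. Then $q(c|\boldsymbol y)/P_k(c)\ge1-\vartheta(\boldsymbol y)$ for both values of $c$. The variational bound $I(C_k;\boldsymbol Y|S)\ge\mathbb E\ln[q(C_k|\boldsymbol Y)/P_k(C_k)]$ therefore gives

$$I(C_k;\boldsymbol Y|S)\ge f\,\mathbb E\Big[\ln\Big(1+\frac{1-\delta}{\delta}\vartheta(\boldsymbol Y)\Big)\Big|\boldsymbol X\ne\boldsymbol 0\Big]+\mathbb E\ln(1-\vartheta(\boldsymbol Z)). \tag{6}$$

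**Theorem 4.** *For $0\le\gamma\le1$, $\ \liminf_{\rho\to0}I_\gamma(\rho)/\rho\ge\max\{\kappa,\omega_\gamma\}$.*

*Proof:* To obtain $\kappa$, map one equiprobable bit to $\pm\sqrt\rho\,\boldsymbol u$, and let $w_\pm$ be the two output densities given $S$. By Pinsker's inequality,

$$\frac I\rho\ge\mathbb E_S\int\frac{(w_+-w_-)^2}{4\rho(w_++w_-)}\,\mathrm d\boldsymbol y .$$

The integrand tends to $2\langle\boldsymbol y,\mathbb E[\boldsymbol u\mathbb H|S]\rangle^2w_0$, whose integral is $\|\mathbb E[\boldsymbol u\mathbb H|S]\|^2$. Fatou's lemma and the best choice of $\boldsymbol u$ give $\kappa$.

To obtain $\omega_\gamma$, fix $\boldsymbol x\ne\boldsymbol 0$ and choose the following *main bits*.

- For $\gamma>0$, take $r=\lfloor1/\gamma\rfloor$ bits with $P_k(1)=\rho^\gamma$. If $r\gamma<1$, add one bit with $P_k(1)=\rho^{1-r\gamma}$.
- For $\gamma=0$, take $\lfloor L/\ln2\rfloor$ equiprobable bits.

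The probability that all main bits equal one lies in $[\rho,2\rho)$. Send $\sqrt L\,\boldsymbol x$ if this happens and some further equiprobable bits fall in a fixed set. Otherwise, send $\boldsymbol 0$. Choose the set so that the flash probability satisfies

$$1-1/L\le fL\|\boldsymbol x\|^2/\rho\le1 .$$

This constellation is $\gamma$-admissible for small $\rho$. Define $\vartheta$ by

$$\frac{\vartheta(\boldsymbol y)}{1-\vartheta(\boldsymbol y)}=\exp\big((1-1/\sqrt L)\|\boldsymbol y\|^2-L-\sqrt L\big).$$

The last term of (6) is at least $-\rho\,\mathrm e^{-\sqrt L}L^{n/4}$, which is $o(\rho)$ even after summation over $O(L)$ main bits. The first logarithm in (6) is at least $(\ln(\vartheta/\delta))_+$. Hence

$$\frac I\rho\ge\frac{1-1/L}{\|\boldsymbol x\|^2}\,\mathbb E\Big[\frac1L\sum_{k\text{ main}}\Big(\ln\frac{\vartheta(\sqrt L\,\boldsymbol x\mathbb H+\boldsymbol Z)}{P_k(1)}\Big)_+\Big]-o(1).$$

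Put $g=\|\boldsymbol x\mathbb H\|^2$. Almost surely, $L^{-1}\ln\vartheta\to\min\{g,1\}-1$. For $\gamma>0$, the expression in square brackets thus tends to $\psi_\gamma(g)$. For $\gamma=0$, it tends to 1 whenever $g>1$, because then $\vartheta\to1$. Apply Fatou's lemma and take the supremum over $\boldsymbol x$. For $\gamma=0$, the events $g>1$ and $g\ge1$ give the same supremum, as seen by rescaling $\boldsymbol x$. ∎

### C. The Optimal Slope

The next theorem, which is the main result, shows that no constellation improves on these two constructions.

**Theorem 5.** *For every channel (1) and every $0\le\gamma\le1$, the limit $\alpha_\gamma$ exists and*

$$\alpha_\gamma=\max\{\kappa,\omega_\gamma\}.$$

*Proof:* Only the upper bound remains, and for $\gamma=1$ it is (5). Let $0<\gamma<1$ and $0<\eta<1$. Take $K$ from Lemma 1. Take $\varepsilon>0$ such that the divergence in Lemma 3 is at most $(\kappa+\eta)\|\boldsymbol x\|^2$ for $\|\boldsymbol x\|\le\varepsilon$. Consider any $\gamma$-admissible constellation. Below, all error terms, and all requirements that $L$ be large, depend only on the channel, $\gamma$, and $\eta$.

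Let

$$F=1\{\|\boldsymbol X\|>\varepsilon\},\qquad f=\mathbb EF\le\rho/\varepsilon^2,\qquad \boldsymbol X'=(1-F)\boldsymbol X .$$

For fixed $(\boldsymbol y,s)$, define four functions of $\boldsymbol C$:

$$A=w(\boldsymbol y|\boldsymbol X,s),\quad A'=w(\boldsymbol y|\boldsymbol X',s),\quad A_1=FA,\quad A_2=Fw_0(\boldsymbol y).$$

Let their means be $p,p',p_1,p_2$. Let $Q,Q',Q^{(1)},Q^{(2)}$ be the distributions obtained by weighting $P$ with them and normalizing. If $f=0$, terms with index 1 or 2 are omitted. Since $A=A'+A_1-A_2$, these distributions are related as in Lemma 1, with $\theta_i=p_i/p$. Furthermore, $p_2=fw_0$, and $Q^{(1)}\le \mathrm e^{B}P$ with $B=\ln(1/p_1)$.

The weak symbols are controlled by $\Delta\triangleq w_0\,\mathbb E_{\boldsymbol C}\,\varphi(A'/w_0-1)$, which satisfies

$$p'J(Q')\le p'D(Q'\|P)\le\Delta,\qquad \mathbb E_S\int\Delta\,\mathrm d\boldsymbol y\le(\kappa+\eta)\,\mathbb E\|\boldsymbol X'\|^2. \tag{7}$$

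The proof continues in five steps.

*First, we bound $\theta_1$ and $\theta_2$.* Let $h(s)=\mathbb E[\|\mathbb H\|^2|S=s]$. Given $S=s$, the GMI is at most $\mathbb E_{\boldsymbol X} D(w(\cdot|\boldsymbol X,s)\|w_0)\le\rho h(s)$. The values of $s$ with $h(s)>1/(2\rho)$ therefore contribute $o(\rho)$, and we discard them.

For the other values, $\Pr\{\|\boldsymbol X\mathbb H\|\le1|S=s\}\ge1/2$, so $p\ge\frac12\pi^{-n/2}\mathrm e^{-(\|\boldsymbol y\|+1)^2}$. Also, $p_1\le f\pi^{-n/2}$. For $\|\boldsymbol y\|^2\le L$ and large $L$, it follows that

$$K\theta_1\le \mathrm e^{\|\boldsymbol y\|^2-L+3\sqrt L},\qquad K\theta_2\le \mathrm e^{-L+3\sqrt L}. \tag{8}$$

*Second, consider outputs with $\|\boldsymbol y\|^2\le L-5\sqrt L$.* By (8), Lemma 1 applies and gives

$$pJ(Q)\le(1+\eta)pJ(Q')+p_1J_{K\theta_1}(Q^{(1)})+p_2J_{K\theta_2}(Q^{(2)}).$$

Since $p\le p'/(1-\theta_1)$, the first term is at most $(1+2\eta)\Delta$ for large $L$.

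For the third term, use Lemma 2 with $Q^{(2)}\le P/f$ and $d=1-4/\sqrt L\ge\gamma$. Its integral is at most $\mathrm e^{-\sqrt L}f\ln(1/f)=o(\rho)$.

For the second term, use Lemma 2 with $d=1-(\|\boldsymbol y\|^2+4\sqrt L)/L$. Define

$$\Psi(\boldsymbol y)=\psi_\gamma\Big(\frac{\|\boldsymbol y\|^2+5\sqrt L}{L}\Big),\qquad \chi(\boldsymbol y)=1\Big\{\|\boldsymbol y\|^2>\frac{(1-\gamma)L}2\Big\}.$$

For large $L$, $d<\gamma$ implies $\chi=1$. Using $B\le L+(B-L)_+$, we find that the second term is at most

$$p_1\Big[L\Psi+\mathrm e^{-\sqrt L}\big(L+(B-L)_+\big)+\chi\big(5\sqrt L+3(B-L)_+\big)\Big]. \tag{9}$$

*Third, consider outputs with $\|\boldsymbol y\|^2>L-5\sqrt L$.* By (4),

$$pJ(Q)\le\mathbb E_{\boldsymbol C}[(1-F)A\ln(A/p)]+\mathbb E_{\boldsymbol C}[FA\ln(A/p)].$$

With $p_0=p-p_1$, we have $p_0\ln(w_0/p)\le p_0\ln(w_0/p_0)\le w_0-p_0$. The first term is therefore at most

$$\mathbb E_{\boldsymbol C}[(1-F)A\ln(A/w_0)]+w_0-p_0=\Delta+fw_0 .$$

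The integral of $fw_0$ over these outputs is $o(\rho)$. The second term is at most $p_1B$. Since $\Psi=\chi=1$ here, it is again bounded by (9).

*Fourth, we integrate (9).* Integration against $p_1$, averaged over $S$, is expectation on the event $F=1$. We have

$$p_1(B-L)_+=p_1\big(\ln(\rho/p_1)\big)_+\le p_1\|\boldsymbol y\|+\rho\,\mathrm e^{-\|\boldsymbol y\|}$$

and $\mathbb E[F\|\boldsymbol Y\|^2]\le\rho+nf/2=O(\rho)$. Consequently,

$$\mathbb E[F\|\boldsymbol Y\|]=O(\rho),\qquad \mathbb E\big[F\chi(\boldsymbol Y)(\|\boldsymbol Y\|+\sqrt L)\big]=O(\rho/\sqrt L).$$

Also, $\int\chi\,\mathrm e^{-\|\boldsymbol y\|}\mathrm d\boldsymbol y\to0$. Thus (9) contributes at most $L\,\mathbb E[F\Psi(\boldsymbol Y)]+o(\rho)$.

*Fifth, we remove the noise.* The event $\|\boldsymbol Z\|>L^{1/4}$ is independent of $F$ and has probability $o(1/L)$, so it contributes $o(\rho)$. Outside this event, put $g=\|\boldsymbol X\mathbb H\|^2/L$. We claim that $\Psi(\boldsymbol Y)\le\psi_\gamma((1+\eta)g)$ for large $L$.

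This is trivial if $g\ge1$. Otherwise, the argument of $\psi_\gamma$ in $\Psi$ is at most $g+8L^{-1/4}$. This is below $1-\gamma$ if $g<(1-\gamma)/2$, and below $(1+\eta)g$ in the remaining case. The claim follows, and together with (7) it yields

$$I\le(1+2\eta)(\kappa+\eta)\,\mathbb E\|\boldsymbol X'\|^2+L\,\mathbb E\Big[F\,\psi_\gamma\Big(\frac{(1+\eta)\|\boldsymbol X\mathbb H\|^2}{L}\Big)\Big]+o(\rho). \tag{10}$$

By Definition 3, the second term is at most $(1+\eta)\omega_\gamma\,\mathbb E[F\|\boldsymbol X\|^2]$. The two energies add up to at most $\rho$. Letting $\rho\to0$ and then $\eta\to0$ proves the theorem for $0<\gamma<1$.

Finally, $I_0\le I_\gamma$ for every $\gamma$. Moreover, $\psi_\gamma(g)\le\psi_0(g/(1-\gamma))$ gives $\omega_\gamma\le\omega_0/(1-\gamma)$. Letting $\gamma\to0$ proves the case $\gamma=0$. ∎

**Remark 1.** With perfect channel knowledge, $\kappa=1$ and the optimal slope does not depend on $\gamma$, in agreement with [6]. On any channel, (5) and $\alpha_1=1$ show that bit probabilities below $\rho$ cannot improve the slope further.

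**Corollary 6.** *Let $\gamma<1$. Any family of $\gamma$-admissible constellations with peak energy $o(L)$ satisfies $\limsup_{\rho\to0} I/\rho\le\kappa$. This includes every fixed constellation scaled with the SNR, and every family with equiprobable bits and $2^m=o(L/\rho)$.*

*Proof:* We may assume $\gamma>0$. By (2), the second term of (10) is at most

$$(1+\eta)\,\mathbb E\Big[\|\boldsymbol X\|^2\|\mathbb H\|^2\,1\big\{2\|\boldsymbol X\|^2\|\mathbb H\|^2\ge(1-\gamma)L\big\}\Big]=o(\rho).$$

With equiprobable bits, the peak energy is at most $2^m\rho$. ∎

The difference between the two kinds of shaping is therefore invisible in the optimal slope over fixed constellations, which is $\kappa$ for both.

### D. Examples

**Example 1 (Noncoherent Rayleigh fading).** Let $Y=HX+Z$ be complex, where $H$ is circularly symmetric Gaussian with unit variance, and let there be no side information. Then $\kappa=0$ and $|H|^2$ is exponential. Hence $\alpha_0=\max_t t\mathrm e^{-t}=1/\mathrm e$. For $\gamma>0$ and $r=\lfloor1/\gamma\rfloor$,

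$$\alpha_\gamma=\sup_{t>0}\big[r\mathrm e^{-(1-\gamma)t}+\mathrm e^{-r\gamma t}-(r+1)\mathrm e^{-t}\big].$$

In particular, $\alpha_{1/r}=(1-1/r)^{r-1}$, with $0^0=1$. Table I gives some values.

**Table I.** Optimal low-SNR performance of BICM on the noncoherent Rayleigh channel.

| $\gamma$ | 0 | 1/4 | 1/3 | 1/2 | 2/3 | 1 |
|---|---|---|---|---|---|---|
| $\alpha_\gamma$ | $1/\mathrm e$ | 27/64 | 4/9 | 1/2 | 0.528 | 1 |
| $E_\mathrm b/N_0$ [dB] | 2.75 | 2.16 | 1.93 | 1.42 | 1.18 | −1.59 |

**Example 2 (A noisy estimate).** In Example 1, let $H=S+\tilde H$, where $S$ and $\tilde H$ are independent and circularly symmetric Gaussian, and $\tilde H$ has variance $\xi$. Then $\alpha_0=\max\{1-\xi,1/\mathrm e\}$. Every $\xi>0$ thus breaks the equivalence between the two kinds of shaping. The gain of probabilistic shaping grows with $\xi$ until $\xi=1-1/\mathrm e$, after which it stays at 4.34 dB.

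**Example 3 (An unbounded gain).** Let $R>1$ and $b=1/(1+\ln R)$. Let $|H|^2\in[b,bR]$ satisfy $\Pr\{|H|^2\ge t\}=b/t$ on this interval, so that $\mathbb E|H|^2=1$. With an independent uniform phase and no side information, $\alpha_0=1/(1+\ln R)$. The gain of probabilistic shaping can therefore be arbitrarily large.

In Example 1, the rate of convergence can also be found.

**Theorem 7.** *On the channel of Example 1, as $\rho\to0$,*

$$I_0(\rho)=\frac{\rho}{\mathrm e}\Big(1-\frac{\ln L}{L}+O\Big(\frac1L\Big)\Big).$$

*Proof:* See the Appendix. ∎

## IV. First-Order Optimal Constellations

Following [4], [6], we call a family of constellations first-order optimal (FOO) if $I/\rho\to1$ as $\rho\to0$. FOO families with $\gamma=1$ exist on every channel. The next theorem decides when less bias is enough, and it also excludes reaching the SL at positive SNR.

**Theorem 8.** *For every channel (1) and every $0\le\gamma<1$, the following are equivalent.*

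1. *There is an FOO family of $\gamma$-admissible constellations.*
2. *$\sup_{\rho>0}I_\gamma(\rho)/\rho=1$.*
3. *There is a $\boldsymbol u$ with $\mathbb E\|\boldsymbol u\mathbb H\|^2=1$ such that, almost surely, either $\boldsymbol u\mathbb H$ is a function of $S$, or $\|\boldsymbol u\mathbb H\|$ takes only one nonzero value.*

*Proof:* Statement 1 means $\alpha_\gamma=1$. By (5), $I_\gamma(\rho)/\rho$ is at most 1 and is bounded away from 1 on every interval $[\rho_0,\infty)$ with $\rho_0>0$. Hence 1 and 2 are equivalent.

By Theorem 5, $\alpha_\gamma=1$ if and only if $\kappa=1$ or $\omega_\gamma=1$. Equality in the conditional Jensen inequality shows that $\kappa=1$ is the first alternative in 3.

The ratio that defines $\omega_\gamma$ is upper semicontinuous in $\boldsymbol x$. It is bounded both by $\|\boldsymbol x\|^{-2}$ and by $\mathbb E[\|\mathbb H\|^2\,1\{\|\boldsymbol x\|^2\|\mathbb H\|^2\ge1-\gamma\}]$, so it vanishes at zero and at infinity. If $\omega_\gamma=1$, the supremum is therefore attained. By (2), the ratio equals 1 exactly when $\mathbb E\|\boldsymbol x\mathbb H\|^2=\|\boldsymbol x\|^2$ and $\|\boldsymbol x\mathbb H\|\in\{0,1\}$ almost surely. This is the second alternative. ∎

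Condition 3 does not involve $\gamma$. Either equiprobable bits already reach the SL, or every FOO family contains a bit value of probability at most $\rho^{1-o(1)}$. An unknown phase alone does not cause a loss, whereas an unknown Rayleigh amplitude does.

## V. Conclusions

For BICM with independent bits on a memoryless fading channel, the optimal slope of the GMI at zero SNR is attained by antipodal signaling or by on–off signaling (Theorems 4 and 5). With perfect channel knowledge, biasing the bits does not change this slope. With imperfect knowledge, biasing is necessary to reach the SL, except on the channels of Theorem 8. It is worth 4.34 dB on the noncoherent Rayleigh channel.

These statements concern the BICM-GMI and do not restrict multistage or iterative decoders. When the SL is missed at zero SNR, Theorem 8 gives a gap that is uniform over all SNRs, but it does not give the size of that gap. In particular, we have not determined whether $I_0(\rho)\le\rho/\mathrm e$ holds at every SNR in Example 1. Theorem 7 proves it for all sufficiently small $\rho$.

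## Appendix: Bounds on the Bit-Wise Information

### A. Separating the Perturbations

*Proof of Lemma 1:* We first show that, for some $K_0>1$ and all $z,z'\ge-1$,

$$\varphi(z)\le(1+\eta/2)\varphi(z')+\varphi_{K_0}(v),\qquad v\triangleq z-z'. \tag{11}$$

Suppose $z\ge0$. Then $z\le(z')_++|v|$. Convexity, together with $\varphi(\lambda t)\le\lambda^2\varphi(t)$ for $\lambda\ge1$ and $t\ge0$, gives

$$\varphi(z)\le\Big(1-\frac1{K_0}\Big)\varphi\Big(\frac{(z')_+}{1-1/K_0}\Big)+\varphi_{K_0}(v)\le\frac{\varphi(z')}{1-1/K_0}+\varphi_{K_0}(v).$$

This implies (11) for large $K_0$.

Suppose $z<0$. The function $\varphi(t)/t^2$ extends to a continuous positive function on $[-1,0]$. Hence there is a $b\in(0,1)$ such that $|v|\le b|z|$ implies $\varphi(z)\le(1+\eta/2)\varphi(z')$. If instead $|v|>b|z|$, then $\varphi(z)\le z^2\le\min\{1,v^2\}/b^2$. This is at most $\varphi_{K_0}(v)$ once $\ln(1+K_0)\ge2/b^2$, because $\ln(1+K_0t)\ge t\ln(1+K_0)$ on $[0,1]$. Thus (11) holds.

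Now fix $(k,c)$. Let $z$ be $Q_k(c)/P_k(c)-1$, and define $z',z_1,z_2$ in the same way from $Q',Q^{(1)},Q^{(2)}$. Then

$$v=\theta_1z_1-\theta_2z_2+(\theta_2-\theta_1)z'.$$

Take $K=\max\{3K_0,2/\eta\}$. By convexity and the monotonicity of $\varphi_\sigma$ in $\sigma$,

$$\varphi_{K_0}(v)\le\varphi_K(\theta_1z_1)+\varphi_K(\theta_2z_2)+\varphi_K\big((\theta_2-\theta_1)z'\big).$$

Here $\varphi_K(\theta_iz_i)=\theta_i\varphi_{K\theta_i}(z_i)$. The last term is at most $\varphi(|z'|)/K\le(\eta/2)\varphi(z')$. Substitute into (11), multiply by $P_k(c)$, and sum over $(k,c)$. ∎

### B. The Information in a Perturbation

*Proof of Lemma 2:* Put $\ell_k(c)=Q_k(c)/P_k(c)$ and $\Lambda=\mathrm e^{dL}\ge \mathrm e^2$. Call $(k,c)$ *marked* if $\ell_k(c)>\Lambda$. By (4), $J(Q)\le B$.

For $0\le t\le\Lambda$, concavity gives $\ln(1+t)\ge t/\Lambda$, and so $\ln(1+\sigma t)\le \mathrm e^{-\sqrt L}\ln(1+t)$. The unmarked pairs therefore contribute at most $\mathrm e^{-\sqrt L}J(Q)\le \mathrm e^{-\sqrt L}B$. If $d\ge\gamma$, no pair is marked, since $\ell_k(c)\le \mathrm e^{\gamma L}$, and the proof is complete.

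Let $d<\gamma$. For a marked pair with ratio $\ell$,

$$\varphi(\ell-1)\ge\ell(\ln\ell-1)\ge\ell\sqrt L/2,\qquad \varphi_\sigma(\ell-1)\le\ell(\ln\ell-dL+1).$$

The first inequality gives

$$\nu\triangleq\sum_{\text{marked}}Q_k(c)\le2B/\sqrt L .$$

For a word $\boldsymbol C$, let $j$ be the number of indices $k$ with $(k,C_k)$ marked, and let $V$ be the sum of $\ln\ell_k(C_k)$ over these indices. By the second inequality, the marked pairs contribute at most $\mathbb E_Q[V-jdL]+\nu$. Since $V\le j\gamma L$, (3) yields

$$V-jdL\le L\psi_\gamma(1-d)+(V-L)_+ .$$

The bits are independent under $P$, so

$$\mathbb E_P\,\mathrm e^V\le\prod_k\Big(1+\sum_{c:\,(k,c)\text{ marked}}Q_k(c)\Big)\le \mathrm e^\nu .$$

Jensen's inequality and $Q\le \mathrm e^BP$ now give

$$\mathbb E_Q(V-L)_+\le(B-L)_++\mathbb E_Q\ln(1+\mathrm e^{V-B})\le(B-L)_++1+\nu .$$

Adding the terms and using $2\nu\le4B/\sqrt L$ completes the proof. ∎

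### C. Weak Inputs

*Proof of Lemma 3:* Fix $R$. Let $\mathcal E=\{\|\mathbb H\|\le R\}$ and $q(s)=\Pr\{\mathcal E|S=s\}$, and let $w_{\mathcal E}$ be the output density given $\boldsymbol x$, $s$, and $\mathcal E$. By convexity,

$$D(w\|w_0)\le q(s)D(w_{\mathcal E}\|w_0)+\|\boldsymbol x\|^2\,\mathbb E[\|\mathbb H\|^21_{\mathcal E^c}|s].$$

Put $\boldsymbol\mu=\mathbb E[\boldsymbol x\mathbb H|s,\mathcal E]$. Taylor's theorem gives

$$\frac{w_{\mathcal E}}{w_0}-1=\mathbb E\big[\mathrm e^{2\langle\boldsymbol y,\boldsymbol x\mathbb H\rangle-\|\boldsymbol x\mathbb H\|^2}-1\,\big|\,s,\mathcal E\big]=2\langle\boldsymbol y,\boldsymbol\mu\rangle+O(\|\boldsymbol x\|^2),$$

where the error is measured in the third-moment norm under $w_0$ and is uniform in $s$. From $\varphi(v)\le(v^2+|v|^3)/2$, we obtain $D(w_{\mathcal E}\|w_0)\le\|\boldsymbol\mu\|^2+O(\|\boldsymbol x\|^3)$.

Now $q\|\boldsymbol\mu\|^2=\|\boldsymbol x\mathbb M_R\|^2$, where $\mathbb M_R=\mathbb E[\mathbb H1_{\mathcal E}|S]/\sqrt{q(S)}$, taken as zero if $q(S)=0$. As $R\to\infty$, $\mathbb M_R\to\mathbb E[\mathbb H|S]$ almost surely. Since $\|\mathbb M_R\|^2\le\mathbb E[\|\mathbb H\|^2|S]$, the convergence also holds in mean square. Average over $S$, let $\boldsymbol x\to\boldsymbol 0$, and then let $R\to\infty$. ∎

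### D. Rayleigh Fading

*Proof of Theorem 7:* The statistic $T=|Y|^2$ is sufficient. Given $a=|X|^2$, it has the density $w_a(t)=\mathrm e^{-t/(1+a)}/(1+a)$. Put $p(t)=\mathbb Ew_a(t)$ and $\tau=L+2\ln L$, so that $\mathrm e^{-\tau}=\rho/L^2$.

For the lower bound, use the construction of Theorem 4 with flash energy $L$, with $(1-1/L)\rho/L\le f\le\rho/L$, and with $r=\lfloor\log_2(L/\rho)\rfloor$ equiprobable main bits. In (6), take $\vartheta=(1-\mathrm e^{\tau-T})_+$. The last term of (6) equals $-\mathrm e^{-\tau}$, and $\ln(1+\vartheta)\ge\ln2-\mathrm e^{\tau-T}$ for $T>\tau$. Hence

$$I\ge r\Big[f\,\mathrm e^{-\tau/(1+L)}\Big(\ln2-\frac1{L+2}\Big)-\mathrm e^{-\tau}\Big]=\frac\rho{\mathrm e}\Big(1-\frac{\ln L}L+O\Big(\frac1L\Big)\Big).$$

For the upper bound, we use $w_a(t)\le\min\{1,1/t\}$ and the two estimates

$$|w_a(t)-\mathrm e^{-t}|\le\frac{4a}{(1+t)^2},\qquad \mathrm e^{-t/(1+a)}\le \mathrm e^{-t}+\Big(1+\frac{10}t\Big)\frac a{\mathrm et}\quad(t\ge10). \tag{12}$$

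To verify them, put $z=t/(1+a)$. The first follows from $(1+t)^2|\partial_aw_a|\le(1+z)^3\mathrm e^{-z}<4$. For $a\ge t/10$, the second follows from $z\mathrm e^{-z}\le1/\mathrm e$. For $a<t/10$, we have $z\ge5$, so that $\partial_a\mathrm e^{-z}=z^2\mathrm e^{-z}/t<1/(\mathrm et)$.

Consider first $t>\tau$, and let $q(t)=\rho\tau/(Lt^2)$. By (4) and $p\ln(q/p)\le q$,

$$pJ(Q)\le\mathbb E[w_a\ln(w_a/q)]+q\le p\,\big[L+\ln L+\ln(t/\tau)\big]+q .$$

Integrating and applying (12), we bound the contribution of this range by

$$(L+\ln L)\Pr\{T>\tau\}+\int_\tau^\infty\frac{\Pr\{T>t\}}t\,\mathrm dt+\frac\rho L\le\frac\rho{\mathrm e}\cdot\frac{L+\ln L}{L+2\ln L}+O\Big(\frac\rho L\Big).$$

For $t\le\tau$, we use the level-one inequality for the hypercube, with the entropic proof of [15]. If $0\le h(\boldsymbol C)\le1$ has mean $v$, then Pinsker's inequality and (4), applied to $hP/v$, give

$$\sum_k\big(\mathbb E[(-1)^{C_k}h]\big)^2\le2v^2\ln(1/v).$$

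Apply this to the positive and negative parts of $w_a(t)-\mathrm e^{-t}$, whose means are at most $4\rho/(1+t)^2$ by (12). Since $\varphi(v)\le v^2$ and $p(t)\ge \mathrm e^{-t}/(1+\rho)$,

$$pJ(Q)\le\frac1p\sum_k\Big(\mathbb E\big[(-1)^{C_k}(w_a(t)-\mathrm e^{-t})\big]\Big)^2=O\Big(\frac{\rho^2L\,\mathrm e^t}{(1+t)^4}\Big).$$

The integral over $[0,\tau]$ is $O(\rho^2L\,\mathrm e^\tau/\tau^4)=O(\rho/L)$. Adding the two ranges completes the proof. ∎
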